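# A Sharp Minimaxity Threshold for Proper Bayes Predictive Densities of a Wide Normal Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of an $r\times q$ normal matrix with known variance under the Kullback–Leibler loss. Tsukuma and Kubokawa (2017) derived admissible minimax predictive densities from a matrix-variate beta hyperprior. They assumed that its shape $b$ exceeds 2 and that the prior scale $v_0$ is at least the sampling variance $v_x$. We determine how far these assumptions can be relaxed when $q/r$ is large, $b$ is bounded, and the other shape $a>0$ and the variance ratio are fixed. For $v_0\le v_x$, minimaxity holds if $\{2\log^+(1/b)+(a+2r-2)\log(v_x/v_0)\}/q$ stays a fixed amount below an explicit constant $\gamma_*$, and fails if it stays a fixed amount above. In the same regime, the smallest excess risk on singular matrices among all minimax predictive densities is $\exp\{-(\gamma_*+o(1))q/2\}$, and the beta family attains this exponent. No prior whose minimaxity follows from Stein's superharmonicity condition can attain it.

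*AMS 2010 subject classifications:* Primary 62C20; secondary 62C10, 62C15.

*Key words and phrases:* Admissibility, Kullback–Leibler loss, lower bound, matrix-variate beta distribution, minimaxity, singular value shrinkage.

## 1 Introduction

Let $X\sim\mathcal N_{r\times q}(\Theta,v_xI_r\otimes I_q)$ and $Y\sim\mathcal N_{r\times q}(\Theta,v_yI_r\otimes I_q)$ be independent, where $q\ge r$ and only $\Theta$ is unknown. A predictive density $\hat p(Y\mid X)$ has Kullback–Leibler (KL) risk
$$R(\Theta,\hat p)=\mathrm E\log\{p(Y\mid\Theta)/\hat p(Y\mid X)\}.$$
Put
$$v_w=(1/v_x+1/v_y)^{-1},\qquad \rho=v_w/v_x,\qquad L=\log(1/\rho).$$
The minimax risk is $R_U=qrL/2$, the constant risk under the uniform prior.

Komaki (2001), George et al. (2006) and Brown et al. (2008) connected this problem with shrinkage estimation. In particular, a prior is minimax for prediction if its posterior mean is minimax at every variance in $[v_w,v_x]$. The usual way to check this is Stein's (1981) condition that the square root of the marginal density be superharmonic. The minimaxity results for matrix priors in Matsuda and Komaki (2015), Matsuda et al. (2023) and Li et al. (2024) all come from superharmonicity.

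Tsukuma and Kubokawa (2017) applied Stein's condition to an extension of the priors of Strawderman (1971) and Faith (1978):
$$\Theta\mid\Omega\sim\mathcal N_{r\times q}\big(0,v_0(\Omega^{-1}-I_r)\otimes I_q\big),\qquad \pi(\Omega)\propto|\Omega|^{a/2-1}|I_r-\Omega|^{b/2-1},\tag{1.1}$$
where $0\prec\Omega\prec I_r$. They proved that the resulting predictive density $\hat p_{GB}$ is admissible and minimax if
$$v_0\ge v_x,\quad a>0,\quad b>2,\quad a+b\le\frac{q-r-1}{2-v_w/v_0}-2r+2 .$$
The lower limits on $b$ and $v_0$ keep the prior from concentrating near matrices of low rank, which is where matricial shrinkage is most useful. For estimation with $r=1$, Maruyama (1998) covered some $b<2$, again through Stein's unbiased risk estimate.

Our aim is to find how much concentration is possible when $q/r$ is large. The answer involves the index
$$\kappa=\frac1q\Big\{2\log^+\frac1b+(a+2r-2)\log\frac{v_x}{v_0}\Big\}\tag{1.2}$$
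and the constant
$$\gamma_*=\gamma_*(\rho)=\min_{t\ge t_0}\{t-\log(t+\rho)\},\qquad t_0=\frac{\rho L}{1-\rho}.\tag{1.3}$$

Section 2 collects facts on the KL risk and on Wishart eigenvalues. Section 3 shows that, for fixed $a$ and $\rho$, bounded $b$ and $v_0\le v_x$, minimaxity of $\hat p_{GB}$ is lost at $\kappa=\gamma_*+o(1)$ as $q/r\to\infty$. The posterior mean already fails to be minimax beyond the smaller value $1-\log2$, so the proof must bypass estimation. Section 4 gives a lower bound for arbitrary minimax predictive densities and shows that (1.1) attains its exponent.

Doing well on a small set subject to a bound on the maximum risk is a problem that goes back to Hodges and Lehmann (1952) and Bickel (1983). Our lower bound uses their device of mixing two priors. Donoho and Gavish (2014) used very large singular values as least favorable configurations in low-rank estimation. Mukherjee and Johnstone (2015, 2017) found differences between prediction and estimation, governed by the variance ratio, in sparse sequence models.

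## 2 Preliminaries

By rescaling, we take $v_x=1$ and $v_w=\rho$. Fix $\rho\in(0,1)$, $a>0$ and $b_0\ge2$, and assume $0<b\le b_0$ and $0<v_0\le1$. Put
$$N=q+a+r-1,\qquad n=q-r+1,\qquad \delta=(r/N)^{1/4},\qquad \bar x=\max(x,1).$$
Constants $C$ depend only on $(\rho,a,b_0)$, and on $\epsilon$ when one is given. The symbol $o(1)$ refers to $r/q\to0$. It is uniform in $r$, $b$, $v_0$, $\Theta$, $v\in[\rho,1]$ and all function arguments. Statements containing it are made for sufficiently small $r/q$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

### 2.1 The Kullback–Leibler risk and the critical constant

Let $X_v=\Theta+\sqrt v\,Z$, where $Z$ has independent standard normal entries. For a prior $\pi$ with finite marginal density $m(\cdot\,;v)$, let $\hat p_\pi$ be the Bayesian predictive density and $\hat\Theta_v$ the posterior mean given $X_v$. The following identities are due to George et al. (2006) and Brown et al. (2008). See also (1.2) and Lemma 2.1 of Tsukuma and Kubokawa (2017).

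**Lemma 2.1.** *We have*
$$R(\Theta,\hat p_\pi)=R_U+\mathrm E\log m(X_1;1)-\mathrm E\log m(X_\rho;\rho),\tag{2.1}$$
$$R(\Theta,\hat p_\pi)=\frac12\int_\rho^1v^{-2}\,\mathrm E\|\hat\Theta_v-\Theta\|^2\,dv.\tag{2.2}$$

Define
$$\phi_\gamma(t)=\min\{t/\rho-t-L,\ \gamma-t+\log(t+\rho)\},\qquad t\ge0.$$

**Lemma 2.2.** *(i) If $\gamma<\gamma_*$, then $\sup_t\phi_\gamma(t)<0$. If $\gamma>\gamma_*$, then $\phi_\gamma(t)>0$ for some $t$.*

*(ii) $1-\log2<\gamma_*\le1-\log(1+\rho)$.*

**Proof.** The first entry of the minimum has the sign of $t-t_0$. Also, $\phi_\gamma$ is continuous and tends to $-\infty$. This gives (i).

For (ii), note that $\rho<t_0<1$. Taking $t=1$ in (1.3) gives the upper bound. The tangent to the logarithm at 2 gives $t-\log(t+\rho)\ge1-\log2+(t-\rho)/2$, and hence the lower bound. $\square$

### 2.2 Eigenvalues of Wishart matrices

We use two standard facts. First, let $V\sim\mathcal W_r(\nu,I_r/\nu)$ with real $\nu\ge r$. Chi-square tail bounds on a $1/4$-net of the sphere give
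$$\mathrm P(\|V-I\|_{\rm op}>s)\le2\cdot9^re^{-\nu\min(s,s^2)/C}.$$
Hence, for each fixed $k$,
$$\mathrm E\|V-I\|_{\rm op}^k\le C_k(r/\nu)^{k/2}.\tag{2.3}$$
Second, a standard normal $r\times\nu$ matrix $Z_1$ with $\nu\ge r+4$ satisfies
$$\mathrm P\Big(\|(Z_1Z_1^\top)^{-1}\|_{\rm op}^{1/2}\ge\frac{e\sqrt\nu\,s}{\nu-r+1}\Big)\le s^{-(\nu-r+1)},\qquad s\ge1\tag{2.4}$$
(Halko et al., 2011, Proposition 10.4).

Let $t_1\ge\dots\ge t_r$ be the eigenvalues of $\Theta\Theta^\top/N$. When working with the orthogonally invariant prior (1.1), we take $\Theta=(\mathrm{diag}(\sqrt{Nt_i}),0)$. Put $S=S(v)=X_vX_v^\top$. Let $x_1\ge\dots\ge x_r$ be the eigenvalues of $S/(Nv)$, and put $y_i=1+t_i/v$.

**Lemma 2.3.** *(i) There is a random variable $\xi\ge0$ with $\mathrm E\xi^4=o(1)$ such that $|x_i/y_i-1|\le\xi$ and $|y_i/x_i-1|\le\xi$ for all $i$.*

*(ii) We have*
$$\mathrm E\log|S(1)|-\mathrm E\log|S(\rho)|=\sum_{i=1}^r\Big\{\log\frac{1+t_i}{\rho+t_i}+\frac{o(1)}{1+t_i}\Big\}.$$

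*(iii) Suppose $r\ge2$ and $t_r=0$. Let $S_{11}$ be the leading block of $S$ of order $r-1$, and put $\tilde x=|S|/(Nv|S_{11}|)$. Then $N\tilde x\sim\chi^2_n$ and*
$$\mathrm E\{|\tilde x-x_r|+|\log(\tilde x/x_r)|\}=o(1)\sum_{i<r}(1+t_i)^{-1}.$$

**Proof.** For (i), rescale to $v=1$. Put $D=N\,\mathrm{diag}(y_i)$ and $M=D^{-1/2}SD^{-1/2}$. Write $Z=(Z_0,Z_1)$ with $Z_0$ square. Expanding $S$ gives
$$\|M-I\|_{\rm op}\le2\|Z_0\|_{\rm op}/\sqrt N+\|ZZ^\top/N-I\|_{\rm op},$$
whose eighth moment is $o(1)$ by (2.3). Moreover, $\Theta\Theta^\top\preceq2S+2Z_0Z_0^\top$ and $Z_1Z_1^\top\preceq S$. Therefore
$$\|M^{-1}\|_{\rm op}\le2+(N+2\|Z_0\|_{\rm op}^2)\|(Z_1Z_1^\top)^{-1}\|_{\rm op},$$
whose eighth moment is bounded by (2.3) and (2.4). Thus $\xi=\max(\|M-I\|_{\rm op},\|M^{-1}-I\|_{\rm op})$ has $\mathrm E\xi^4=o(1)$, and
$$(1-\xi)D^{\pm1}\preceq S^{\pm1}\preceq(1+\xi)D^{\pm1}.\tag{2.5}$$
Monotonicity of eigenvalues proves (i).

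The Laplacian of $\log|S|$ with respect to $X_v$ is $2(q-r-1)\,\mathrm{tr}\,S^{-1}$. The heat equation and (i) give
$$\frac d{dv}\mathrm E\log|S|=(q-r-1)\,\mathrm E\,\mathrm{tr}\,S^{-1}=(1+o(1))\sum_i\frac1{v+t_i}.$$
To justify the first equality, use $\log|S+\eta I|$ and let $\eta\downarrow0$; its Laplacian is dominated by a multiple of $\mathrm{tr}\,S^{-1}$. Integration over $v$ proves (ii).

In (iii), $Nv\tilde x$ is the squared distance of a pure noise row from the span of the other rows. This gives its distribution. Since $1/\tilde x=Nv(S^{-1})_{rr}$, computing $\mathrm{tr}\,S^{-1}$ in two ways and using (2.5) yields
$$\Big|\frac1{x_r}-\frac1{\tilde x}\Big|=\Big|\sum_{i<r}\Big\{Nv(S^{-1})_{ii}-\frac1{x_i}\Big\}\Big|\le2\xi\sum_{i<r}\frac1{y_i}.$$
Both $x_r$ and $\tilde x$ are at most $S_{rr}/(Nv)\le1+\xi$, and (iii) follows. $\square$

**Lemma 2.4.** *Let $w_1\ge\dots\ge w_r$ be the eigenvalues of $V\sim\mathcal W_r(N,I_r/N)$. For $p\le r$ and $u_1,\dots,u_p\ge1$,*
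$$\mathrm E\Big[\prod_{j\le p}e^{\delta Nw_j}1\{w_j\ge u_j-\delta\}\Big]\le\exp\Big[\frac N2\sum_{j\le p}\{1-u_j+\log u_j+o(1)u_j\}\Big].$$

**Proof.** We iterate a classical bound for the largest eigenvalue (see Edelman, 1988). The variables $l_j=Nw_j$ have density
$$A_{r,N}^{-1}\prod_{j<k}(l_j-l_k)\prod_jl_j^{(N-r-1)/2}e^{-l_j/2},$$
where
$$A_{r,N}=2^{rN/2}\pi^{-r/2}\prod_{i=0}^{r-1}\Gamma\Big(\frac{N-i}2\Big)\Gamma\Big(\frac{r-i}2\Big)$$
(Muirhead, 1982, Section 3.2). Bound $l_j-l_k$ by $l_j$ for $j\le p$. The remaining variables then integrate to at most $A_{r-p,N-p}$.

Thus the density of $(l_1,\dots,l_p)$ is at most a product of $\chi^2_{\nu_j}$ densities, where $\nu_j=N+r-2j+1$, times the constants
$$\frac{\sqrt\pi\,\Gamma(\nu_j/2)}{\Gamma((N-j+1)/2)\,\Gamma((r-j+1)/2)}\le(CN/r)^{r/2}=e^{o(N)}.$$
For $u\ge1$, put $\tau=(1-2\delta)(1-1/u)$. The Chernoff bound gives
$$\mathrm E[e^{\delta\chi^2_\nu};\ \chi^2_\nu\ge N(u-\delta)]\le\{u/(1-2\delta)\}^{\nu/2}e^{-\tau N(u-\delta)/2}.$$
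Since $|\nu_j-N|\le r$, the lemma follows. $\square$

## 3 The boundary of minimaxity

### 3.1 The marginal density

Put $c=a+b+2r-2$ and $\theta=v_0/v\le1/\rho$. Define
$$h(\omega)=(1-\omega)^{b/2-1}(1-\omega+\theta\omega)^{-c/2},\qquad 0<\omega<1.$$
For $x\in\mathbb R^r$, define a measure on positive definite matrices by
$$\mu_x(d\Lambda)=\frac{(N/2)^{rN/2}}{\Gamma_r(N/2)}|\Lambda|^{(N-r-1)/2}\exp\Big(-\frac N2\sum_ix_i\Lambda_{ii}\Big)d\Lambda.$$
For positive $x$, this is $\prod_ix_i^{-N/2}$ times the law of $\mathrm{diag}(x)^{-1/2}\,V\,\mathrm{diag}(x)^{-1/2}$, with $V$ as in Lemma 2.4. Let $\omega_1\ge\dots\ge\omega_r$ be the eigenvalues of $\Lambda$, and put
$$G_v(x)=\int_{0\prec\Lambda\prec I}\prod_jh(\omega_j)\,\mu_x(d\Lambda).$$

The marginal density under (1.1) is
$$m(X_v;v)=\text{const}\cdot v^{-rN/2}G_v(x_1,\dots,x_r),\tag{3.1}$$
where the constant is free of $v$. This is Lemma 3.1 of Tsukuma and Kubokawa (2017), which holds for every $v_0>0$. Indeed, set $\Lambda^{-1}-I=\theta(\Omega^{-1}-I)$. Given $\Lambda$, the columns of $X_v$ are independent $\mathcal N_r(0,v\Lambda^{-1})$, and $\Lambda$ has density $\text{const}\cdot\theta^{r(a+r-1)/2}|\Lambda|^{a/2-1}\prod_jh(\omega_j)$.

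Small values of $b$ and $v_0$ give extra weight to eigenvalues near 1. We measure this weight by
$$\gamma_i=\frac1N\Big\{(a+2i-2)\log\frac1{v_0}+2\cdot1\{i=r\}\log^+\frac1b\Big\}.$$
Thus $0\le\gamma_1\le\dots\le\gamma_r=\kappa q/N$. Let $\Delta$ denote the absolute Vandermonde product.

**Lemma 3.1.** *For $1\le p\le r$,*
$$Q_p:=\int_{1>\omega_1>\dots>\omega_p>1-\delta}\Delta(\omega)\prod_{j\le p}h(\omega_j)\,d\omega=\exp\Big\{\frac N2\sum_{i>r-p}\gamma_i+o(N)p\Big\}.$$
*The integral of $\Delta$ over ordered $p$-tuples in an interval of length between $\delta$ and 1 is $e^{o(N)p}$.*

**Proof.** The substitution $u=(1-\omega)/(1-\omega+\theta\omega)$ gives
$$Q_p=\theta^{-p(a+2r-p-1)/2}\int\Delta(u)\prod_ju_j^{b/2-1}(1-u_j+\theta u_j)^{a/2-1+r-p}\,du.$$
The domain is $0<u_1<\dots<u_p<u_*$, where $\rho\delta\le u_*<1$. We have
$$p(a+2r-p-1)=\sum_{i>r-p}(a+2i-2),\qquad |\log(\theta/v_0)|\le L,\qquad r\log(1/\delta)=o(N).$$
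It therefore suffices to show that the integral is $b^{-1}\exp\{O(pr\log(1/\delta))\}$.

For the upper bound, use $\Delta(u)\le u_2\cdots u_p$ and
$$(1-u+\theta u)^{a/2-1+r-p}\le C^r(1-u)^{\min(a,2)/2-1}.$$
These bound the integral by $C^{rp}/b$.

For the lower bound, put $\ell=\rho\delta/(2p)$ and restrict $u_j$ to $((2j-2)\ell,(2j-1)\ell)$. Then $u_j-u_i\ge(j-i)\ell$. Since $p!/p^p\ge e^{-p}$, it follows that $\Delta(u)\ge(\rho\delta/(2e))^{p^2}$. Each power of $1-u_j+\theta u_j$ is at least $C^{-r}$. The integral of $u_j^{b/2-1}$ is $2\ell^{b/2}/b$ for $j=1$, and at least $\ell^{b_0/2+1}$ for $j>1$. This proves the first claim.

The same restriction, together with $\Delta\le1$, proves the second. $\square$

Define
$$g_\gamma(x)=\max\{-\log\bar x,\ \gamma+1-x\},\qquad K=4\gamma_r+8,\qquad \varepsilon_K(x)=\min(\bar x,K^2/\bar x).$$
The next proposition is the main estimate. Its error decays like $1/x_i$ in every coordinate. This is essential, because the gain over $R_U$ decays at that rate too.

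**Proposition 3.1.** *For $x_1\ge\dots\ge x_r\ge0$,*
$$\frac2N\log G_v(x)=\sum_{i=1}^r\{g_{\gamma_i}(x_i)+o(1)\varepsilon_K(x_i)\}.$$
*The upper bound holds for all real $x_1\ge\dots\ge x_r$.*

**Proof.** Write $\Lambda=H\,\mathrm{diag}(\omega)H^\top$. In the coordinates $(\omega,H)$, the density of $\mu_x$ divided by $\Delta(\omega_1,\dots,\omega_p)$ is a constant times
$$\Delta(\omega_{p+1},\dots,\omega_r)\prod_{j\le p<k}(\omega_j-\omega_k)\,|\Lambda|^{(N-r-1)/2}e^{-(N/2)\sum_ix_i\Lambda_{ii}}.\tag{3.2}$$
We compare (3.2) before and after moving the $p$ largest eigenvalues across 1. Set $Q_0=1$.

*Upper bound.* Since $\Lambda_{ii}<1$ and $g_\gamma(x)=g_\gamma(\bar x)+\bar x-x$, we may assume that all $x_i\ge1$. Convexity of $-\log(1-\omega)$ gives
$$|\log h(\omega)|\le Cr\log(1/\delta)\,\omega\le\delta N\omega/2\qquad(0<\omega\le1-\delta).\tag{3.3}$$
Let $G^{(p)}$ be the part of $G_v$ on which exactly $p$ eigenvalues exceed $1-\delta$. By (3.3), we bound it above by dropping $h(\omega_k)$ for $k>p$ and replacing $\mu_x$ by $\mu_{x-\delta}$. Put $D=\mathrm{diag}(x_i-\delta)$.

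Form $\tilde\Lambda$ by replacing $\omega_1,\dots,\omega_p$ with any ordered points $\tilde\omega_j\in(1,1+\delta)$. This increases the cross product and the determinant in (3.2). Let $P$ be the projection onto the corresponding $p$ eigenvectors, and let $w_j$ be the ordered eigenvalues of $D^{1/2}\tilde\Lambda D^{1/2}$. We have $P\preceq\tilde\Lambda$ and $\tilde\Lambda-\Lambda\preceq2\delta P$. Interlacing for the compression of $D$ to the range of $P$ therefore gives
$$w_j\ge x_{r-p+j}-\delta\quad(j\le p),\qquad \mathrm{tr}\,D(\tilde\Lambda-\Lambda)\le2\delta\,\mathrm{tr}\,DP\le2\delta\sum_{j\le p}w_j.$$
Average the resulting comparison over $\tilde\omega$ with density proportional to $\Delta(\tilde\omega)$, and then integrate over $(\omega,H)$. By Lemma 3.1,
$$G^{(p)}\le Q_p\,e^{o(N)p}\prod_i(x_i-\delta)^{-N/2}\;\mathrm E\Big[\prod_{j\le p}e^{\delta Nw_j}1\{w_j\ge x_{r-p+j}-\delta\}\Big],$$
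where the $w_j$ are now distributed as in Lemma 2.4.

Lemmas 2.4 and 3.1 show that, for some positive $\eta=o(1)$,
$$\frac2N\log G^{(p)}\le\sum_{i\le r-p}A_i+\sum_{i>r-p}B_i,$$
where $A_i=-\log x_i+\eta/x_i$ and $B_i=\gamma_i+1-x_i+\eta x_i$. Summing over $p$ gives
$$G_v(x)\le\prod_i(e^{NA_i/2}+e^{NB_i/2}).$$
If $x_i\le K$, the logarithm of the $i$th factor is at most $(N/2)\{g_{\gamma_i}(x_i)+o(1)x_i\}$. If $x_i>K$, then $B_i-A_i\le-x_i/4$, and that logarithm is at most $(N/2)\{-\log x_i+o(1)/x_i\}$. This proves the upper bound.

*Lower bound.* By monotonicity, the indices with $\gamma_i+1-x_i\ge-\log\bar x_i$ form a set $\{i>r-p\}$. They satisfy $x_i\le K$, and all other indices satisfy $x_i>1$.

Let $\mathcal A$ be the set of matrices with $p$ eigenvalues in $(1,1+2\delta)$ and the rest below $1-2\delta$. Move those $p$ eigenvalues to any ordered points in $(1-\delta,1)$. In (3.2) the exponential increases, each cross factor retains at least a quarter of its value, and the power of the determinant loses at most a factor $e^{C\delta Np}$. Integrating this comparison and using (3.3), we obtain
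$$G_v(x)\ge Q_p\,e^{-o(N)p}\mu_{x+\delta}(\mathcal A).\tag{3.4}$$

Put $z_i=x_i+4\delta$ for $i\le r-p$, and $z_i=1/(1+\delta)$ otherwise. Consider $\Lambda=\mathrm{diag}(z)^{-1/2}V\,\mathrm{diag}(z)^{-1/2}$. By (2.3), the event $\|V-I\|_{\rm op}<\delta/2$ has probability at least $1/2$. On this event $\Lambda\in\mathcal A$, and $1<\Lambda_{ii}<1+2\delta$ for $i>r-p$. Changing measure from $\mu_z$ to $\mu_{x+\delta}$ gives
$$\mu_{x+\delta}(\mathcal A)\ge\frac12\prod_{i\le r-p}(x_i+4\delta)^{-N/2}\prod_{i>r-p}e^{(N/2)(1-x_i-C\delta\bar x_i)}.$$

If $x_r\le K$, the factor $1/2$ is absorbed in the error, since $\varepsilon_K(x_r)\ge1$. If $x_r>K$, then $p=0$, and we use the event $\|V\|_{\rm op}<x_r/2$ instead. By Markov's inequality, this replaces $1/2$ by $1-4/x_r\ge e^{-8/x_r}$, which is also absorbed. Now (3.4) and Lemma 3.1 finish the proof. $\square$

### 3.2 Admissible and minimax predictive densities

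Define
$$F_\gamma(t)=\max\{-\log(1+t),\ \gamma-t\}-\max\{-\log(\rho+t),\ \gamma+L-t/\rho\}.$$

**Theorem 3.1.** *Fix $\rho$, $a$ and $b_0$. As $q/r\to\infty$, uniformly in $\Theta$, $0<b\le b_0$ and $0<v_0\le v_x$,*
$$R(\Theta,\hat p_{GB})=R_U+\frac N2\sum_{i=1}^r\{F_{\gamma_i}(t_i)+o(1)\varepsilon_K(1+t_i)\}.$$

**Proof.** Write $g_{\gamma_i}(x)=-\log x+k_i(x)$. The derivative of $k_i$ is $1/x-1$ up to a point of $[1,K]$, and is zero afterwards. Thus
$$|k_i'(x)|\le\min(1+x^{-2},K^2x^{-2}).$$
Lemma 2.3(i) gives
$$|k_i(x_i)-k_i(y_i)|\le2\xi\,\varepsilon_K(y_i),\qquad\varepsilon_K(x_i)\le(1+\xi)\varepsilon_K(y_i).\tag{3.5}$$
Also, $\varepsilon_K(y_i)\le\varepsilon_K(1+t_i)/\rho$. By (3.1) and Proposition 3.1,
$$\frac2N\mathrm E\log m(X_v;v)=\text{const}-\mathrm E\log|S(v)|+\sum_i\{k_i(1+t_i/v)+o(1)\varepsilon_K(1+t_i)\}.$$
Insert this in (2.1) and apply Lemma 2.3(ii). The $i$th main term is
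$$g_{\gamma_i}(1+t_i)-g_{\gamma_i}(1+t_i/\rho)-L=F_{\gamma_i}(t_i).\qquad\square$$

**Theorem 3.2.** *For every $\epsilon>0$ there is $C=C(\rho,a,b_0,\epsilon)$ such that the following hold whenever $q\ge Cr$, $0<b\le b_0$ and $0<v_0\le v_x$.*

*(i) If $\kappa\le\gamma_*-\epsilon$, then $\hat p_{GB}$ is admissible and minimax, and its risk is everywhere less than $R_U$.*

*(ii) If $\kappa\ge\gamma_*+\epsilon$, then $\hat p_{GB}$ is not minimax.*

**Proof.** From the definitions,
$$\phi_\gamma(t)\le F_\gamma(t)\le\max\Big\{\log\frac{\rho+t}{1+t},\ \phi_\gamma(t)\Big\},$$
and $\phi_\gamma$ is nondecreasing in $\gamma$.

In case (i), all $\gamma_i\le\gamma_*-\epsilon$. Lemma 2.2 gives $K\le12$ and $F_{\gamma_i}(t)\le-c_0/(1+t)$ for some $c_0=c_0(\rho,\epsilon)>0$. Theorem 3.1 yields
$$R(\Theta,\hat p_{GB})-R_U\le-\frac N2(c_0-o(1))\sum_i\frac1{1+t_i}<0 .$$
The prior is proper and the Bayes risk is finite. The Bayes rule is unique almost everywhere, and hence admissible.

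In case (ii), $\gamma_r\ge\gamma_*+\epsilon/2$ for large $q/r$. Choose $t$ with $\phi_{\gamma_*+\epsilon/2}(t)>0$. Keep the dimensions and the prior fixed, set $t_r=t$, and let the other $t_i$ tend to infinity. Their terms in Theorem 3.1 vanish, including the errors. The remaining term is at least $\phi_{\gamma_*+\epsilon/2}(t)-o(1)(1+t)>0$. $\square$

Thus $b$ may be exponentially small in $q$, and $v_0/v_x$ exponentially small in $q/r$. Part of this range cannot be reached through estimation.

**Proposition 3.2.** *Under the conditions of Theorem 3.2, with $C$ large enough, suppose that $\kappa\ge1-\log2+\epsilon$. Then the posterior mean given $X$ is not minimax under the loss $\|\hat\Theta-\Theta\|^2$.*

**Proof.** For large $q/r$ we have $\gamma_r\ge1-\log2+\epsilon/2$. We can therefore choose $t>1$ and $\sigma>0$, depending only on $\epsilon$, such that $g_{\gamma_r}(x)=\gamma_r+1-x$ for $x\le1+t+2\sigma$. Take $t_r=t$ and $t_i=T^{r-i}$ for $i<r$, and let $T\to\infty$ with $Z$ fixed.

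The posterior mean $X+\nabla\log m(X;1)$ multiplies the $i$th singular value of $X$ by $1-\psi_i$, where
$$\psi_i=-(2/N)\,\partial\log G_1/\partial x_i\in[0,1].$$
The function $\log G_1$ is convex, being the logarithm of a Laplace transform. For $i<r$, compare its values at $x_i/2$ and $x_i$ by Proposition 3.1. This shows that $x_i\psi_i$ stays bounded, so the change in the $i$th singular value tends to zero.

Let $X_{22}$ be the lower right $1\times n$ block of $X$. The last left singular vector tends, up to sign, to the last coordinate vector. The first $r-1$ entries of the last right singular vector tend to zero. Hence the last term of the singular value decomposition tends to $X_{22}$, bordered by zeros.

With probability $1-o(1)$ we have $\|X_{22}\|^2<N(1+t+\sigma)$. On this event, comparison of $\log G_1$ at $x_r$ and $x_r+\sigma$ gives $\liminf_T\psi_r\ge1-o(1)$. The limiting loss on this block is then at least $(t-o(1))N$. Outside the block, the estimation error tends to $Z$. By Fatou's lemma the maximum risk is at least
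$$qr-n+(t-o(1))N>qr.\qquad\square$$

## 4 The best possible risk at singular matrices

We now allow arbitrary predictive densities. The matrices of rank $r-1$ form a manifold of dimension $d=qr-n$. A linear model of that dimension has minimax risk $dL/2$. Accordingly, define the excess risk on singular matrices by
$$\mathcal E(\hat p)=\sup_{\mathrm{rank}\,\Theta<r}R(\Theta,\hat p)-\frac d2L.$$
For $r=1$ this is the risk at the origin. The following bound needs no assumption on $q/r$.

**Theorem 4.1.** *For every $\epsilon>0$ there is $n_0(\rho,\epsilon)$ such that the following hold when $n=q-r+1\ge n_0$.*

*(i) Every minimax predictive density satisfies $\mathcal E(\hat p)\ge e^{-(\gamma_*+\epsilon)n/2}$.*

*(ii) If the posterior mean under $\pi$ is minimax at every $v\in[v_w,v_x]$, then $\mathcal E(\hat p_\pi)\ge e^{-(1-\log2+\epsilon)n/2}$. This applies in particular under Stein's condition on that interval.*

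**Proof.** Put $\gamma=\gamma_*+\epsilon$ and $\alpha=e^{-\gamma n/2}$, and choose $t$ with $\phi_\gamma(t)>0$. Let $\zeta\in\mathbb R^{1\times n}$ be zero with probability $1-\alpha$ and $\mathcal N_n(0,tI)$ otherwise.

We first bound the Bayes risk $\mathcal B$ of this prior in the $n$-dimensional problem. Its marginal density is $(1-\alpha)f_v+\alpha f_{v+t}$, where $f_v$ is the $\mathcal N_n(0,vI)$ density. Bound this below by $(1-\alpha)f_1$ at $v=1$, and above by $2\max(f_\rho,\alpha f_{\rho+t})$ at $v=\rho$.

Given $\zeta\ne0$, the variables $\log f_1(X_1)$, $\log f_\rho(X_\rho)$ and $\log\{\alpha f_{\rho+t}(X_\rho)\}$ have standard deviations $O(\sqrt n)$. Apart from a common constant, their means are $-n/2$ times
$$t,\qquad t/\rho-L,\qquad\gamma+\log(\rho+t),$$
respectively. By (2.1) and nonnegativity of the risk at zero, for large $n$,
$$\mathcal B\ge\alpha\Big\{\frac n2L+\frac n2\phi_\gamma(t)-O(\sqrt n)\Big\}\ge\alpha\Big(\frac n2L+1\Big).\tag{4.1}$$

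Next, put a prior on the matrix problem by setting
$$\Theta=\begin{pmatrix}TI_{r-1}+U_{11}&U_{12}\\U_{21}&\zeta+U_{21}(TI_{r-1}+U_{11})^{-1}U_{12}\end{pmatrix}.$$
The $d$ entries of $U_{11},U_{12},U_{21}$ are independent, uniform on $[-M,M]$, and independent of $\zeta$. We take $T>rM$. If $\zeta=0$, then $\Theta$ has rank $r-1$.

By (2.1), the Bayes risk is $R_U+\mathrm{Ent}(X_\rho)-\mathrm{Ent}(X_1)$, where $\mathrm{Ent}$ is the differential entropy of the marginal law. Subtract the constant block $TI_{r-1}$ and let $T\to\infty$. The nonlinear term tends to zero uniformly, so the marginal densities converge under a common Gaussian envelope. Their entropies converge by dominated convergence, and the blocks are independent in the limit.

Each uniform coordinate plus noise has entropy $\log(2M)+O(1/M)$. Hence, as $T\to\infty$ and then $M\to\infty$, the Bayes risk tends to $dL/2+\mathcal B$.

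Let $\bar R$ be the average risk of $\hat p$ given $\zeta=0$. If $\hat p$ is minimax, the Bayes risk is at most $(1-\alpha)\bar R+\alpha(d+n)L/2$. Together with (4.1), this gives
$$\liminf_M\liminf_T\bar R\ge dL/2+\alpha,\tag{4.2}$$
which proves (i).

For (ii), use Lemma 2.2 to choose $\rho'\in(\rho,1)$ with $\gamma_*(\rho')<1-\log2+\epsilon$. Split (2.2) at $\rho'$. The two parts are the risks of Bayesian predictive densities in the problems with $(v_x,v_w)=(1,\rho')$ and $(\rho',\rho)$.

The first of these densities is minimax, so (4.2) applies to it with $L=\log(1/\rho')$ and $\alpha=e^{-(1-\log2+\epsilon)n/2}$. For the second, the Bayes risk calculation with $\zeta\equiv0$ bounds the limiting average risk below by $(d/2)\log(\rho'/\rho)$. Both averages use the same distribution on singular matrices. Adding them proves (ii). $\square$

The prior (1.1) reaches the first of these bounds in exponent.

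**Theorem 4.2.** *There is $C=C(\rho,a)$ such that, if $q\ge Cr$, $v_0=v_x$ and $0<b\le\min(1,a/4)$, then*
$$\mathcal E(\hat p_{GB})\le\frac{6qb}{a\rho}.$$

**Corollary 4.1.** *For fixed $\rho$, as $q/r\to\infty$,*
$$\inf_{\hat p\ \mathrm{minimax}}\mathcal E(\hat p)=\exp\{-(\gamma_*+o(1))q/2\}.$$
*The same holds if the infimum is restricted to admissible minimax densities $\hat p_{GB}$ with $v_0=v_x$ and any fixed $a>0$.*

The corollary follows from Theorems 3.2, 4.1 and 4.2 on taking $b=e^{-(\gamma_*-\epsilon)q/2}$ with $\epsilon$ arbitrarily small. Since $\gamma_*>1-\log2$, every prior covered by Stein's condition misses this optimum by a factor exponential in $q$.

**Proof of Theorem 4.2.** Consider first the vector problem obtained by replacing $(r,q,a,b)$ with $(1,n,a+2r-2,b)$. It has the same $N$ and $c$. Denote its function $G_v$ by $G_v^{\rm vec}$, and its risk at the origin by $R_0$.

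By (2.1),
$$R_0=\mathrm{KL}(f_\rho\,\|\,m(\cdot\,;\rho))-\mathrm{KL}(f_1\,\|\,m(\cdot\,;1))\le\mathrm{KL}(f_\rho\,\|\,m(\cdot\,;\rho)).$$
Here $\Omega$ is scalar and $\mathrm E(1-\Omega)\le b/a$. The event $\mathcal A=\{\Omega\ge1/2\}$ has prior probability at least $1-2b/a\ge1/2$, and $\mathrm E[\|\Theta\|^2;\mathcal A]\le2nb/a$. Restricting the marginal to $\mathcal A$ and applying Jensen's inequality gives
$$R_0\le-\log\pi(\mathcal A)+\frac{\mathrm E[\|\Theta\|^2\mid\mathcal A]}{2\rho}\le\frac{4b}a+\frac{2nb}{a\rho}\le\frac{6qb}{a\rho}.$$

It remains to prove $R(\Theta,\hat p_{GB})\le dL/2+R_0$ when $r\ge2$ and $t_r=0$. Let $G_v^{\rm top}$ correspond to the parameters $(r-1,q,a+1,b+1)$. This problem also has the same $N$ and $c$, and all its $\gamma_i$ are zero.

Let $\Lambda_0$ be the leading block of $\Lambda$ of order $r-1$. Write the last column of $\Lambda$ as
$$\begin{pmatrix}\{\omega\Lambda_0(I-\Lambda_0)\}^{1/2}u\\ \omega(1-u^\top\Lambda_0u)\end{pmatrix},\qquad 0<\omega<1,\quad\|u\|<1.$$
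Then
$$|\Lambda|=|\Lambda_0|\,\omega(1-\|u\|^2),\qquad|I-\Lambda|=|I-\Lambda_0|(1-\omega),$$
and the Jacobian is $\omega^{(r-1)/2}|\Lambda_0(I-\Lambda_0)|^{1/2}$. Regard $u$ as random, with density proportional to $(1-\|u\|^2)^{(N-r-1)/2}$.

At $v=\rho$ we have $\theta>1$. Since $\Lambda_{rr}\le\omega$, Fischer's inequality gives
$$|I+(\theta-1)\Lambda|\le|I+(\theta-1)\Lambda_0|\{1+(\theta-1)\omega\}.$$
Consequently, with a normalizing constant $c_1$ that does not depend on $v$,
$$G_\rho(x)\ge c_1G_\rho^{\rm top}(x_1,\dots,x_{r-1})\,G_\rho^{\rm vec}(x_r).\tag{4.3}$$

At $v=1$ we have $\theta=1$. The only term that does not factor is $\mathrm E_u\exp(Nx_r\omega\,u^\top\Lambda_0u/2)$. The product of $u$ and an independent $(\chi_N^2)^{1/2}$ is standard normal. Jensen's inequality therefore yields
$$\mathrm E_u\exp\{(N-1)u^\top\Lambda_0u/2\}\le|I-(1-1/N)\Lambda_0|^{-1/2}\le N^{\mathrm{tr}\Lambda_0/2}.$$
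Put $s=\bar x_r-1+(1+\log N)/N$. Using $u^\top\Lambda_0u\le\mathrm{tr}\,\Lambda_0$ for the rest of the exponent, we obtain
$$G_1(x)\le c_1G_1^{\rm top}(x_1-s,\dots,x_{r-1}-s)\,G_1^{\rm vec}(x_r).\tag{4.4}$$

Insert (4.3) and (4.4) in (2.1) and (3.1), and put $\Sigma=\sum_{i<r}(1+t_i)^{-1}$. We evaluate the two factors separately, assigning $v^{-N/2}$ to the vector factor and $v^{-(r-1)N/2}$ to the other.

The function $\log G_v^{\rm vec}$ is $N/2$-Lipschitz. By Lemma 2.3(iii), replacing $x_r$ by $\tilde x\sim\chi_n^2/N$ costs $o(N)\Sigma$ in expectation. The vector factor thus contributes
$$R_0-nL/2+o(N)\Sigma$$
to the bound on $R-R_U$.

Apply Proposition 3.1 to the other factor. Since $-g_0'(x)=1/\bar x$ and $\bar x\le(1+s)\overline{(x-s)}$, the shift and the approximation error together cost at most
$$\frac N2(s+o(1))(1+s)\sum_{i<r}1/\bar x_i .$$
Its expectation is $o(N)\Sigma$, because $s\le\xi+o(1)$ and $1/\bar x_i\le(1+\xi)/y_i$. Furthermore,
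$$\sum_{i<r}\log x_i=\log|S_{11}/(Nv)|+\log(\tilde x/x_r).$$
Use (3.5), Lemma 2.3(iii), and Lemma 2.3(ii) for the first $r-1$ rows. As in Theorem 3.1, this factor contributes at most
$$\frac N2\sum_{i<r}F_0(t_i)+o(N)\Sigma.$$

Finally, $F_0(t)=\log\{(\rho+t)/(1+t)\}\le-(1-\rho)/(1+t)$. Hence, for large $q/r$,
$$R(\Theta,\hat p_{GB})\le\frac d2L+R_0-\frac N2(1-\rho-o(1))\Sigma\le\frac d2L+R_0.\qquad\square$$

## 5 Numerical values of the threshold

Carrying out the minimization in (1.3) gives
$$\gamma_*=\begin{cases}1-\rho&\text{if }\rho\log(1/\rho)\le(1-\rho)^2,\\ t_0-\log(t_0+\rho)&\text{otherwise.}\end{cases}$$
Table 1 evaluates this formula at the variance pairs used in the simulations of Tsukuma and Kubokawa (2017).

**Table 1.** The optimal exponent and the upper limit under Stein's condition.

| $(v_x,v_y)$ | $\rho$ | $\gamma_*$ | $1-\log 2$ |
|---|---|---|---|
| $(0.1,\,1)$ | $10/11$ | 0.331 | 0.307 |
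| $(1,\,1)$ | $1/2$ | 0.517 | 0.307 |
| $(1,\,0.1)$ | $1/11$ | 0.909 | 0.307 |

These values describe the limit $q/r\to\infty$. We have not computed the constants $C$, so the theorems do not decide minimaxity at a particular small size such as $(r,q)=(2,15)$. The critical case $\kappa=\gamma_*$ is left open, as are the thresholds when $a$ is proportional to $q$ or when $q/r$ stays bounded.
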